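\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Diss}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gdac}{\psi_{\text{gdac}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}

\begin{document}
\title{Convex Disaggregation of Possibly Infeasible Regulation Signals
  Without Time-Scale Separation}
\author{Claude}
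\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Aggregators of distributed energy resources must split a regulation
  request at least cost, and come as close to it as they can when it
  is out of reach. Srivastava, Chang and Cort\'es proposed gradient
  descent with dynamic average consensus for this task. We show that
  their convergence theorem fails as stated. We then replace the relay
  in their dynamics by a linear price, whose slope $1/\eps$ grows on a
  common schedule, and prove a more general theorem. It covers
  nonsmooth convex costs, compact convex local sets, and any number of
  linear coupling constraints, feasible or not. The digraph may be
  unbalanced and time-varying, provided it is jointly strongly
  connected over successive windows. An aggregator may respond in any
  way that never goes against its price and meets a weak progress
  condition. For polyhedral local sets and schedules whose values per
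  window satisfy $\eps_{k+1}/\eps_k\to1$, the current allocation
  approaches the cheapest allocations of least mismatch if
  $\eps_k\to0$ and $\sum\eps_k=\infty$. Neither condition can be
  dropped. The best worst-case error over these schedules is of order
  $k^{-1/2}$. For slightly slower schedules, convergence needs neither
  polyhedrality nor a constraint qualification.
\end{abstract}

\section{Introduction}
Distributed energy resources (DERs) enter frequency regulation markets
through aggregators, also called DER providers (DERPs). Every few
seconds, the regional transmission organization (RTO) requests an
amount of power, which the aggregators have to divide among
themselves. Two features separate this task from standard economic
dispatch. Ramp limits can make the request impossible to meet, and no
single aggregator can tell when this happens. In addition, the speed at
which an aggregator reacts depends on the devices behind it and changes
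over time.

Srivastava, Chang and Cort\'es~\cite{SCC} formulated this RTO-DERP
coordination problem. Their algorithm estimates the mismatch by dynamic
average consensus and feeds its sign to a gradient flow. Their main
result~\cite[Theorem~V.2]{SCC} asserts convergence to the optimizers
for one coupling constraint, a fixed weight-balanced digraph, and a
large enough penalty. Our aim is to correct this result and to find out
how far the architecture can be taken.

\emph{Literature Review:} Continuous-time dispatch algorithms are known
for fixed weight-balanced digraphs~\cite{CC15,CC16} and for undirected
graphs~\cite{YHL,Kia}. Unbalanced digraphs are treated
in~\cite{Xu,ZYC} under strict or strong convexity. On time-varying
digraphs, \cite{Gu} uses a dual method, and the recent work~\cite{KA}
obtains an $O(1/k)$ dual rate for strongly convex costs and doubly
stochastic weights. The strongest result we know for merely convex
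costs on such networks is~\cite{AH}. Its averaged iterates reach
accuracy $\epsilon$ in $O(\epsilon^{-1}\log\epsilon^{-1})$
communication rounds when a primal-dual solution exists. Non-ergodic
guarantees on a fixed graph appear in~\cite{QL}. These works consider
feasible problems and prescribe the update of every agent. Infeasible
problems are well understood for the centralized augmented Lagrangian
method~\cite{CG,DZ,ACT}, and~\cite{YSA} detects infeasibility in scalar
dispatch over an undirected graph.

Several of our tools have earlier sources. The weights that correct for
imbalance are those of push-sum~\cite{KDG}. The closest antecedent of
our analysis is Pang~\cite{Pang}, who observed that push-sum mixing
improves a dual objective, for a fixed quadratic regularization and
proximal local steps. Trading accuracy against a small fixed parameter
appears in~\cite{Liang}. The condition $\int\eps=\infty$ is familiar
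from centralized hierarchical minimization~\cite{Cabot,AC}. Our first
requirement on the aggregators is a form of the positive correlation
condition in potential games~\cite{Sandholm}.

\emph{Statement of Contributions:} Our first contribution is a
counterexample to~\cite[Theorem~V.2]{SCC}. From the initial condition
recommended there, the dynamics can rest at a stable allocation that
costs $N$ times the optimum, where $N$ is the number of aggregators.

Our second and main contribution is Theorem~\ref{thm:main}, for a
modified price law. For convex costs, compact convex local sets and
jointly strongly connected digraphs, it goes beyond the distributed
results above in three respects. The coupling constraints, of any
number, may be infeasible. For slow schedules, the current allocation
approaches the solution set even if no Lagrange multiplier exists.
Finally, the aggregators need only satisfy two inequalities, which
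allow ramp limits, pauses and arbitrarily large gains. We show that
saddle-point dynamics can be unstable under such responses.

Our third contribution is to show that, on every weight-balanced
network that we admit, the conditions $\eps_k\to0$ and
$\sum\eps_k=\infty$ and the worst-case rate $k^{-1/2}$ are sharp for
this price law. We do not improve the communication complexity
of~\cite{AH} in the feasible setting of that work.

\section{Preliminaries}\label{sec:prelims}
This section fixes notation and collects the facts used later.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm,
$\|\cdot\|_1$ for the $1$-norm, $[a]^+=\max\{a,0\}$, and $\one$ for the
vector of ones. Trajectories are locally absolutely continuous, and
relations involving derivatives hold almost everywhere.

\emph{Convex Analysis:} Let $f$ be a finite convex function and $X$ a
compact convex set. Let $F$ equal $f$ on $X$ and $+\infty$ elsewhere.
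Along any trajectory in $X$,
\begin{equation}\label{eq:chain}
  \tfrac{d}{dt}f(x)=g^\top\dot x\quad\text{for all }g\in\partial F(x),
\end{equation}
because $s\mapsto f(x(s))-g^\top x(s)$ is minimal at the current time.

\emph{Graph Theory:} There are $N\ge2$ agents. Agent $i$ receives from
agent $j\ne i$ with a locally integrable weight $\A_{ij}(t)\ge0$, and
$\A_{ii}=0$. The Laplacian acts on scalar or vector entries by
\[
  (\Lap z)_i=\textstyle\sum_j(\A_{ji}z_i-\A_{ij}z_j),
\]
so $\sum_i(\Lap z)_i=0$. Each agent knows the total weight of its
outgoing links. The network is weight-balanced if $\Lap(t)\one=0$ for
all $t$.

\begin{assumption}\longthmtitle{Joint connectivity}\label{as:graph}
  There are constants $\underline a,\overline a>0$ and windows
  $I_k=[t_k,t_{k+1}]$, with $0=t_0<t_1<\dots\to\infty$, such that for
  each $k$ we have $\int_{I_k}\A_{ij}\le\overline a$ for all $i,j$, and
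  the links with $\int_{I_k}\A_{ij}\ge\underline a$ form a strongly
  connected digraph.
\end{assumption}

The windows need not have equal lengths.

\emph{Dynamic Average Consensus:} The estimator $\dot z=-\Lap z+\dot u$
preserves $\sum_i(z_i-u_i)$. On an unbalanced network, agent $i$
estimates the average input by $z_i/w_i$, where
\begin{equation}\label{eq:w}
  \dot w=-\Lap w,\qquad w(0)=\one .
\end{equation}
The following fact is standard. All proofs are in the Appendix.

\begin{lemma}\longthmtitle{Bounds on the weights}\label{lem:w}
  Under Assumption~\ref{as:graph}, $\sum_iw_i=N$ and
  $w_i\ge\underline w$ at all times, where $\underline w>0$ depends
  only on $N,\underline a,\overline a$.
\end{lemma}

\section{Frequency Regulation with Aggregators}

\subsection{Review of the Existing Algorithm}
In~\cite{SCC}, aggregator $i$ supplies $x_i\in\real$, the request is
$x_r$, and the mismatch is $\Delta x=x_r-\one^\top x$. The objective is
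$f^{\mu_2}(x)+\mu[\Delta x]^+$. Here $f^{\mu_2}$ is separable and
convex, and consists of the costs and of penalties for the capacity and
ramp limits. The algorithm $\gdac$ is
\begin{subequations}\label{eq:old}
\begin{align}
  \dot x&=-g+p,\qquad g\in\partial f^{\mu_2}(x),\\
  \dot z&=-\nu z-\beta\Lap z-v+\nu(x_r\mathbf e-x)+g-p,\\
  \dot v&=\nu\beta\Lap z .
\end{align}
\end{subequations}
The gains $\nu,\beta$ are positive, and the coordinate vector
$\mathbf e$ marks the aggregator that knows $x_r$. The price is a
relay: $p_i=\mu$ if $z_i>0$ and $p_i=0$ if $z_i<0$. Solutions are
understood in the sense of Filippov, so $p_i\in[0,\mu]$ if $z_i=0$.

Theorem~V.2 of~\cite{SCC} considers a fixed, strongly connected,
weight-balanced digraph. It states that~\eqref{eq:old} finds the
optimizers for all large $\mu$ if $\one^\top v(0)=0$ and
$\one^\top z(0)=\Delta x(0)$.

\subsubsection{Limitations of the Relay}
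At $z=0$, the messages carry no information on the prices. Each
aggregator can then settle on its own price in $[0,\mu]$.

\begin{proposition}\longthmtitle{Stable non-optimal equilibria}
  \label{prop:false}
  Let the digraph be weight-balanced. Let $x^\circ$ satisfy
  $\one^\top x^\circ=x_r$ and
  $\partial f^{\mu_2}(x^\circ)\cap[0,\mu]^N\ne\emptyset$, and put
  $\eta=\nu(z+x-x_r\mathbf e)+v$. Then $(x,z,\eta)=(x^\circ,0,0)$ is an
  equilibrium of~\eqref{eq:old}, and every solution satisfies
  \begin{multline*}
    \|x(t)-x^\circ\|_1+\|z(t)\|_1\\
    \le\|x(0)-x^\circ\|_1+\|z(0)\|_1+\|\eta(0)\|_1/\nu .
  \end{multline*}
\end{proposition}

Take costs $x_i^2$, limits $[-2,2]$, $x_r=1$, and any $\mu\ge2$. The
unique optimizer is $\one/N$, with cost $1/N$. The initialization
recommended in~\cite{SCC} is $x(0)=\mathbf e$, $z(0)=v(0)=0$. By
Proposition~\ref{prop:false}, every solution from there stays at
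$\mathbf e$, with cost $1$, and solutions that start nearby stay
nearby. Hence~\cite[Theorem~V.2]{SCC} is false as stated. This concerns
the continuous-time dynamics, and we make no claim about the
discretization simulated in~\cite{SCC}.

\subsubsection{Challenges for Multiplier Methods}
The usual alternative is to integrate the mismatch into a multiplier.
This is fragile when response speeds fluctuate, even with one
aggregator and no network.

\begin{proposition}\longthmtitle{Instability of saddle-point dynamics}
  \label{prop:saddle}
  Consider one aggregator with zero cost, limits $[-1,1]$ and $x_r=0$.
  For every augmentation $b\ge0$ there is a periodic gain $\kappa(t)$,
  taking two positive values, such that the origin is unstable for
  \[
    \dot x=\kappa(t)(\lambda+b\,\Delta x),\qquad\dot\lambda=\Delta x .
  \]
\end{proposition}

\subsection{Problem Statement}
Aggregator $i$ chooses $x_i$ in a nonempty compact convex set
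$X_i\subset\real^{n_i}$. It pays a convex cost
$f_i:\real^{n_i}\to\real$ and delivers $C_ix_i\in\real^d$. Put
$X=\prod_iX_i$, $f(x)=\sum_if_i(x_i)$ and
$\Delta x=x_r-\sum_iC_ix_i$. Let $F_i$ be $f_i$ extended by $+\infty$
outside $X_i$.

The compact convex set $\{\Delta x\mid x\in X\}$ has a unique element
$\delta$ of least norm. The request is feasible exactly when
$\delta=0$. We seek the cheapest allocations of least mismatch,
\begin{equation}\label{eq:problem}
  \min_{x\in X_\delta}f(x),\qquad
  X_\delta=\{x\in X\mid\Delta x=\delta\}.
\end{equation}
No aggregator knows $\delta$. Let $f^*$ and $X^*$ be the value and the
solution set of~\eqref{eq:problem}, and define
\[
  \err(x)=|f(x)-f^*|+|\Delta x-\delta| .
\]

The coordination problem of~\cite{SCC} is the case $d=n_i=1$, $C_i=1$,
with $X_i$ the interval allowed by capacity and ramp limits. Taking
$d>1$ covers several products, or a forecast over $d$ instants linked
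by constant ramp limits.

We call the problem \emph{regular} if, for some constant $K_0$,
\begin{equation}\label{eq:EB}
  \dist(x,X_\delta)\le K_0|\Delta x-\delta|\quad\text{for all }x\in X .
\end{equation}
By Hoffman's error bound for linear systems~\cite{Hoffman}, this holds
whenever the $X_i$ are polytopes, whether or not the request is
feasible. In particular, the problem of~\cite{SCC} is regular.

The problem has \emph{quadratic growth} if
$f(x)-f^*\ge c\dist(x,X^*)^2$ on $X_\delta$ for some $c>0$. This holds
for strongly convex costs, and for convex piecewise quadratic costs on
polytopes~\cite{Li}.

\section{Aggregator Abstractions}
We describe an aggregator by the price it sees and by two inequalities
on its response.

\subsection{Local Prices}
Fix a common \emph{schedule} $\eps(t)$, which is positive,
nonincreasing and locally absolutely continuous. Write
$\eps_k=\eps(t_k)$. With $w$ given by~\eqref{eq:w}, let
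\begin{subequations}\label{eq:alg}
\begin{align}
  \dot z_i&=-(\Lap z)_i-C_i\dot x_i,\quad
  \textstyle\sum_iz_i(0)=\Delta x(0),\label{eq:z}\\
  p_i&=\frac{z_i}{\eps w_i}.\label{eq:p}
\end{align}
\end{subequations}
Then $\sum_iz_i=\Delta x$ at all times. Equation~\eqref{eq:z} is the
estimator in~\eqref{eq:old} on its invariant set $\eta=0$, with $\beta$
absorbed into $\Lap$. On a weight-balanced network $w\equiv\one$, so
the essential change is that~\eqref{eq:p} replaces the relay. There is
no penalty threshold to compute.

\begin{remark}\longthmtitle{Implementation}
  Set $z_i=\mathbf e_ix_r-C_ix_i-v_i$, with $\dot v=\Lap z$ and
  $v(0)=0$. This realizes~\eqref{eq:z} from any $x(0)\in X$ without
  differentiation. It uses only the delivered powers $C_ix_i$, and only
  one aggregator needs $x_r$. \hfill$\bullet$
\end{remark}

\subsection{Admissible Responses}
The rate at which aggregator $i$ profits from its own motion is
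\[
  G_i=p_i^\top C_i\dot x_i-\tfrac{d}{dt}f_i(x_i).
\]

\begin{assumption}\longthmtitle{Responses}\label{as:resp}
  Each $x_i$ is a trajectory in $X_i$ defined for all $t\ge0$, and:
  \begin{enumerate}[(R1)]
  \item $G_i\ge0$.
  \item There is a constant $\Gamma$ such that, for every $i$ and $k$,
    some $\tau\in I_k$ and some
    $\sigma\in C_i^\top p_i(\tau)-\partial F_i(x_i(\tau))$ satisfy
    \[
      \eps_k|\sigma|^2+|\sigma|\max_{t\in I_k}|x_i(t)-x_i(\tau)|
      \le\Gamma\int_{I_k}G_i .
    \]
  \end{enumerate}
\end{assumption}

Condition (R1) forbids motion against the price. Condition (R2) says
that an aggregator that gains little during a window was nearly optimal
for its price at some moment of it.

\begin{lemma}\longthmtitle{Descent on any network}\label{lem:descent}
  Along~\eqref{eq:alg}, the function
  \[
    V=\eps\,\big(f(x)-\min\nolimits_Xf\big)+\sum_i\frac{|z_i|^2}{2w_i}
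  \]
  satisfies $\dot V=\dot\eps\,(f(x)-\min_Xf)-\eps\Diss$, where
  \[
    \Diss=\sum_iG_i+\frac\eps2\sum_{i,j}\A_{ij}w_j|p_i-p_j|^2 .
  \]
  In particular, $V$ is nonincreasing under (R1).
\end{lemma}

Communication and local motion decrease the same function, so neither
has to be faster than the other. The next result gives examples of
admissible responses.

\begin{lemma}\longthmtitle{Examples of responses}\label{lem:resp}
  Let Assumption~\ref{as:graph} hold. Then Assumption~\ref{as:resp}
  holds if each aggregator is of one of the following types.
  \begin{enumerate}[(a)]
  \item (Gradient-like.) There are a measurable selection
    $\sigma_i\in C_i^\top p_i-\partial F_i(x_i)$, a locally integrable
    gain $\kappa_i(t)\ge0$, and constants $c,M>0$ with
    \[
      \sigma_i^\top\dot x_i\ge\kappa_i|\sigma_i|^2,\qquad
      |\dot x_i|\le M\kappa_i|\sigma_i|,
    \]
    and $\int_{I_k}\kappa_i\ge c\,\eps_k$ for all $k$.
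  \item (Ramp-limited.) It follows
    $\dot x_i=\min\{\kappa_0,R_i(t)/|\sigma_i|\}\sigma_i$, where
    $\sigma_i$ is the selection of least norm, $\kappa_0>0$ and
    $\inf_tR_i(t)>0$. Here we also require $t_{k+1}-t_k$ and
    $\eps_{k+1}/\eps_k$ to be bounded away from zero.
  \item (Occasionally optimal.) It satisfies (R1), and at least once in
    each window $x_i$ minimizes $f_i(y)-p_i^\top C_iy$ over $y\in X_i$.
  \end{enumerate}
\end{lemma}

The direct counterpart of $\gdac$ is~\eqref{eq:alg} with
\begin{equation}\label{eq:gd}
  \dot x_i\in\kappa_i\,\big(C_i^\top p_i-\partial F_i(x_i)\big).
\end{equation}
For windows of fixed length, it is of type (a) for all constant gains
$\kappa_i>0$, and also for the gains in
Proposition~\ref{prop:saddle}. For constant gains and locally bounded
link weights, it is a Lipschitz perturbation of a subgradient flow and
has a unique global solution~\cite{Brezis}.

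\section{RTO-DERP Coordination}
We now state the main result. For $j<k$, let
$S_{jk}=\sum_{l=j}^{k-1}\eps_l$.

\begin{theorem}\longthmtitle{Convergence to the cheapest allocations of
    least mismatch}\label{thm:main}
  Consider~\eqref{eq:alg} under Assumptions~\ref{as:graph}
  and~\ref{as:resp}, with any request $x_r\in\real^d$. Suppose that
  \[
    \eps_{k+1}/\eps_k\to1,\qquad\eps_k\to0,\qquad
    \textstyle\sum_k\eps_k=\infty .
  \]
  \begin{enumerate}[(i)]
  \item If the problem is regular, then $\dist(x(t),X^*)\to0$.
    Moreover, there are $K$ and $k_0$ such that, for $k_0\le j<k$ and
    $t\in I_k$,
    \[
      \err(x(t))\le K\big(\eps_j+1/S_{jk}\big).
    \]
  \item If the problem is regular and has quadratic growth, then
    $1/S_{jk}$ can be replaced by $\exp(-S_{jk}/K)$.
  \item If $1/\eps_{k+1}-1/\eps_k\to0$, then $\dist(x(t),X^*)\to0$ for
    every problem, regular or not.
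  \end{enumerate}
\end{theorem}

The constants in (i) depend on the problem only through upper bounds on
$K_0$, the diameter of $X$, the Lipschitz constant of $f$ on $X$, the
norms of the $C_i$, and $|z(0)|$. They do not otherwise depend on $d$
or the $n_i$.

\begin{corollary}\longthmtitle{Rates in time}\label{cor:rates}
  \begin{enumerate}[(a)]
  \item Let Assumptions~\ref{as:graph} and~\ref{as:resp} hold with
    windows of fixed length, and let $\eps=(1+t)^{-\alpha}$ with
    $0<\alpha<1$. Then $\dist(x(t),X^*)\to0$. For regular problems,
    $\err(x(t))=O(t^{-\min\{\alpha,1-\alpha\}})$, which improves to
    $O(t^{-\alpha})$ under quadratic growth.
  \item Let $\A^0$ be the weight matrix of a fixed strongly connected
    digraph. Take $\eps=e^{-t}$, $\A=\A^0/\eps$, and the
    responses~\eqref{eq:gd} with any constant positive gains. For
    regular problems, $\err(x(t))=O(1/t)$, and the decay is exponential
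    under quadratic growth.
  \end{enumerate}
\end{corollary}

Neither choice uses any global knowledge of the network or the costs.
The speed in (b) comes from an unbounded consensus gain, and does not
reduce the number of windows needed.

The next result shows that the bound in Theorem~\ref{thm:main}(i) has
the right form, already for the scalar feasible problem.

\begin{proposition}\longthmtitle{Sharpness of the conditions and of the
    rate}\label{prop:sharp}
  Take any weight-balanced network satisfying
  Assumption~\ref{as:graph} and any schedule with
  $\eps_{k+1}/\eps_k\to1$. Let the aggregators follow~\eqref{eq:gd}
  with a common locally integrable gain $\kappa(t)\ge0$ such that
  $\int_{I_k}\kappa\ge c\,\eps_k$ for some $c>0$ and all $k$. Consider
  the problems with
  \[
    C_i=1,\quad X_i=[-1,1],\quad f_i=\gamma_ix_i,\quad
    \gamma_i\in[0,1],
  \]
  and $x_r=0$, started from $x(0)=z(0)=0$. There is $c'>0$ such that,
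  for each $k\ge1$, one of these problems has
  \[
    \err(x(t_k))\ge c'\max\{\eps_k,1/S_{0k}\}.
  \]
  If $\eps_k\not\to0$ or $\sum_k\eps_k<\infty$, then
  $\err(x(t))\not\to0$ for one of them.
\end{proposition}

If $\eps_k=o(k^{-1/2})$, then $S_{0k}=o(k^{1/2})$. Hence none of these
schedules has worst-case error $o(k^{-1/2})$ over this family.
Theorem~\ref{thm:main}(i) gives $O(k^{-1/2})$, uniformly over the
family, for $\eps_k=(k+1)^{-1/2}$.

\begin{remark}\longthmtitle{Asynchronous discrete implementation}
  The theorem also covers protocols made of three kinds of events,
  executed one at a time. In a broadcast, aggregator $j$ keeps half of
  $(z_j,w_j)$ and divides the rest equally among its current
  out-neighbors. This is the flow of~\eqref{eq:w} and~\eqref{eq:z} with
  only column $j$ of $\A$ nonzero. In an update, aggregator $i$ moves to
  a minimizer over $y\in X_i$ of
  \[
    f_i(y)+|z_i+C_ix_i-C_iy|^2/(2\eps w_i),
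  \]
  keeping $z_i+C_ix_i$ fixed. By convexity, moving along the segment
  satisfies (R1), and the endpoint is optimal for the new price. The
  third event lowers $\eps$. Suppose that each window contains an
  update by every aggregator, and a bounded number of broadcasts whose
  links form a strongly connected digraph. Then both assumptions hold,
  by Lemma~\ref{lem:resp}(c). \hfill$\bullet$
\end{remark}

\section{Conclusions}
Feeding a mismatch estimate through a relay does not equalize marginal
costs. A linear price with a slowly growing slope does, for convex
problems on jointly strongly connected digraphs and for all responses
satisfying (R1) and (R2). It also selects the cheapest allocations of
least mismatch when the request is infeasible. Two questions remain
open. We do not know whether the extra condition in
Theorem~\ref{thm:main}(iii) is needed. We also leave open the best rate
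that other price laws can achieve under the same class of responses.

\appendix
Below, $K$ and $c$ denote positive constants that do not depend on time
or on the window. They may change from line to line, except where $c$
is fixed by the statement being proved.

\subsection*{Proof of Lemma~\ref{lem:w}}
The sum is conserved because $\sum_i(\Lap w)_i=0$. For $s\le t$ in one
window, $w_i(t)\ge e^{-N\overline a}w_i(s)$. If
$\int_{I_k}\A_{ij}\ge\underline a$, variation of constants gives
$w_i(t_{k+1})\ge\underline a\,e^{-2N\overline a}w_j(t_k)$. Put
$\theta=\min\{1,\underline a\}e^{-2N\overline a}$.

At any $t_k$, some weight is at least $1$. By strong connectivity, the
set $\{i\mid w_i(t_{k+l})\ge\theta^l\}$ gains an element at each
increment of $l$ until it contains every agent. Together with
$w(0)=\one$, this gives $w_i(t_k)\ge\theta^{N-1}$ for all $k$. So we
can take $\underline w=\theta^N$. \hfill$\blacksquare$

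\subsection*{Proof of Proposition~\ref{prop:false}}
From~\eqref{eq:old}, $\dot\eta=-\nu\eta$ and
$\dot z=-\beta\Lap z-\eta+g-p$. Pick
$g^\circ\in\partial f^{\mu_2}(x^\circ)\cap[0,\mu]^N$. The selection
$g=p=g^\circ$ gives the equilibrium.

Along any solution, let $a_i$ be the sign of $x_i-x_i^\circ$ if this is
nonzero, and the sign of $g_i-g_i^\circ$ otherwise. Let $b_i$ be the
sign of $z_i$ if this is nonzero, and the sign of $p_i-g_i^\circ$
otherwise. By monotonicity,
\[
  a_i(g_i-g_i^\circ)=|g_i-g_i^\circ|,\quad
  b_i(p_i-g_i^\circ)=|p_i-g_i^\circ| .
\]
Hence $(a_i-b_i)(p_i-g_i)\le0$. Also
\[
  b^\top\Lap z=\textstyle\sum_{i,j}\A_{ij}(|z_j|-b_iz_j)\ge0 .
\]
An absolutely continuous function has zero derivative almost everywhere
on its zero set. Therefore
\[
  \tfrac{d}{dt}\big(\|x-x^\circ\|_1+\|z\|_1\big)
  =a^\top\dot x+b^\top\dot z\le e^{-\nu t}\|\eta(0)\|_1 .
\]
Integration gives the claim. \hfill$\blacksquare$

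\subsection*{Proof of Proposition~\ref{prop:saddle}}
Let $a(s)$ be periodic, equal to $1$ for a time $\pi/2$ and then to $4$
for a time $\pi/4$. For $h>0$, take $\kappa(t)=h^2a(ht)$. In the
variables $s=ht$ and $\ell=h\lambda$,
\[
  dx/ds=a(s)(\ell-hbx),\qquad d\ell/ds=-x .
\]
For $h=0$, the two phases act by $(x,\ell)\mapsto(\ell,-x)$ and
$(x,\ell)\mapsto(2\ell,-x/2)$. The period map is then
$\operatorname{diag}(-2,-1/2)$. By continuity, it has an eigenvalue
outside the unit disk for small $h>0$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:descent}}
Put $u_i=z_i/w_i=\eps p_i$. The derivative of $|z_i|^2/(2w_i)$ is
$u_i^\top\dot z_i-|u_i|^2\dot w_i/2$. In the sum over all agents, the
link from $j$ to $i$ contributes
\[
  \A_{ij}w_j\big(u_i^\top u_j-\tfrac12|u_i|^2-\tfrac12|u_j|^2\big)
  =-\tfrac12\A_{ij}w_j|u_i-u_j|^2 .
\]
The motion of $x_i$ contributes
$-\eps p_i^\top C_i\dot x_i=-\eps G_i-\eps\frac{d}{dt}f_i(x_i)$. Adding
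the derivative of the first term of $V$ gives the identity.
\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:resp}}
For types (a) and (b), \eqref{eq:chain} gives
$G_i=\sigma_i^\top\dot x_i\ge0$. So (R1) holds for all aggregators.

(a) Let $h=\int_{I_k}\kappa_i$ and $J=\int_{I_k}G_i$. Since
$\int_{I_k}\kappa_i|\sigma_i|^2\le J$, some $\tau\in I_k$ has
$|\sigma_i(\tau)|^2\le J/h$. By the Cauchy--Schwarz inequality,
$\int_{I_k}|\dot x_i|\le M\sqrt{hJ}$. Thus (R2) holds with
$\Gamma=M+1/c$.

(b) By Lemmas~\ref{lem:w} and~\ref{lem:descent}, $z_i/w_i$ is bounded,
so $|p_i|\le K/\eps$. The subgradients of $f_i$ are bounded on $X_i$
and belong to $\partial F_i$, so $|\sigma_i|\le K/\eps$. The gain
$\min\{\kappa_0,R_i/|\sigma_i|\}$ is therefore at least $c\,\eps$, and
(a) applies.

(c) Take $\sigma=0$ at a time of optimality. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:main}}
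\emph{Step 1: Removing the unavoidable mismatch.} Fix $x^*\in X^*$ and
put
\[
  r=\Delta x-\delta,\qquad\chi_i(y)=\delta^\top C_i(x_i^*-y).
\]
Since $\delta$ has least norm, $\sum_i\chi_i(x_i)=\delta^\top r\ge0$ on
$X$. Varying one block of $x^*$ at a time shows that $\chi_i\ge0$ on
$X_i$. Consequently $\chi_i(y_i)=0$ for all $y\in X_\delta$.

Define the shifted prices $\tilde p_i=p_i-\delta/(N\eps)$. Their
weighted mean is
\[
  \bar p=\frac1N\sum_iw_i\tilde p_i=\frac r{N\eps}.
\]
Let $\rho=-\dot\eps/\eps\ge0$. The vectors
$\eps w_i\tilde p_i=z_i-w_i\delta/N$ obey the differential equation
in~\eqref{eq:z}, so
\begin{equation}\label{eq:pdot}
  \eps w_i\dot{\tilde p}_i=\eps\sum_j\A_{ij}w_j(p_j-p_i)
  -C_i\dot x_i+\rho\,\eps w_i\tilde p_i .
\end{equation}
Define
\begin{align}
  Q&=\frac1\eps\Big(\sum_i\frac{|z_i|^2}{2w_i}
     -\frac{|\delta|^2}{2N}\Big)\notag\\
   &=\sum_i\Big(\frac{\eps w_i}2|\tilde p_i|^2
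     +\frac{\chi_i(x_i)}{N\eps}\Big)\label{eq:Q1}\\
   &=\frac{|r|^2}{2N\eps}+\frac{\delta^\top r}{N\eps}
     +\sum_i\frac{\eps w_i}2|\tilde p_i-\bar p|^2 .\label{eq:Q2}
\end{align}
All terms in~\eqref{eq:Q1} and~\eqref{eq:Q2} are nonnegative. By
Lemma~\ref{lem:descent}, the function $H=f(x)-f^*+Q$ satisfies
\begin{equation}\label{eq:Hdot}
  \dot H=-\Diss+\rho Q .
\end{equation}
Write $H_k=H(t_k)$, $\rho_k=\ln(\eps_k/\eps_{k+1})$,
$\bar Q_k=\max_{I_k}Q$, and
\[
  m_k=\int_{I_k}\Diss+\rho_k\bar Q_k .
\]
Integrating~\eqref{eq:Hdot} gives
\begin{equation}\label{eq:Hstep}
  H_{k+1}\le H_k-m_k+2\rho_k\bar Q_k,\quad
  \max_{I_k}H\le H_k+m_k .
\end{equation}
Since $\rho_k\to0$, we only consider windows with $\rho_k\le1$. On
these, $\eps_k/e\le\eps\le\eps_k$.

\emph{Step 2: Each price moves little within a window.} The dissipation
controls price differences only while links are active. To compare
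links that are active at different times, we bound the drift of each
price.

Fix $k$ and $i$, take $\tau,\sigma$ from (R2), and put
$q_i=\tilde p_i(\tau)$. For $t\in I_k$,
\begin{equation}\label{eq:R2}
  |\sigma|^2\le\Gamma m_k/\eps_k,\qquad
  |\sigma|\,|x_i(t)-x_i(\tau)|\le\Gamma m_k .
\end{equation}
Let $\phi_i(y,t)=f_i(y)+\chi_i(y)/(N\eps(t))$. By the choice of
$\sigma$, for all $y\in X_i$,
\begin{equation}\label{eq:sub}
  \phi_i(y,\tau)\ge\phi_i(x_i(\tau),\tau)
  +(C_i^\top q_i-\sigma)^\top(y-x_i(\tau)).
\end{equation}
Consider two functions on $I_k$ that vanish at $\tau$:
\begin{align*}
  E_i(t)&=\tfrac12\eps w_i|\tilde p_i-q_i|^2,\\
  B_i(t)&=\phi_i(x_i(t),t)-\phi_i(x_i(\tau),\tau)\\
        &\quad-q_i^\top C_i(x_i(t)-x_i(\tau)).
\end{align*}
By~\eqref{eq:Q1},
\[
  |\phi_i(x_i(t),t)-\phi_i(x_i(t),\tau)|
  \le(e^{\rho_k}-1)\bar Q_k\le2m_k .
\]
Together with~\eqref{eq:R2} and~\eqref{eq:sub}, this gives
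\begin{equation}\label{eq:Blow}
  B_i\ge-(\Gamma+2)m_k\quad\text{on }I_k .
\end{equation}

The definition of $G_i$ and~\eqref{eq:pdot} yield
\begin{align*}
  \dot B_i&=-G_i+(\tilde p_i-q_i)^\top C_i\dot x_i
    +\rho\,\frac{\chi_i(x_i)}{N\eps},\\
  \dot E_i&=\frac{\dot w_i}{w_i}E_i
    +\eps\sum_j\A_{ij}w_j(\tilde p_i-q_i)^\top(p_j-p_i)\\
  &\quad-(\tilde p_i-q_i)^\top C_i\dot x_i
    +\rho\,\frac{\eps w_i}2\big(|\tilde p_i|^2-|q_i|^2\big).
\end{align*}
The terms in $\dot x_i$ cancel in the sum. This is why no upper bound
on the gains is needed.

By~\eqref{eq:Q1} at times $t$ and $\tau$ and by Lemma~\ref{lem:w}, the
terms containing $\rho$ are at most $K\rho\bar Q_k$ in absolute value.
Apply $|a^\top b|\le(|a|^2+|b|^2)/2$ to the sum over $j$, and use
(R1). We obtain
\[
  |\dot E_i+\dot B_i|\le\omega_iE_i+\Diss+K\rho\bar Q_k,
\]
where $\omega_i=(|\dot w_i|+\sum_j\A_{ij}w_j)/w_i$ satisfies
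$\int_{I_k}\omega_i\le K$. Hence, on either side of $\tau$,
\[
  E_i(t)+B_i(t)\le Km_k+\Big|\int_\tau^t\omega_iE_i\Big| .
\]
By~\eqref{eq:Blow} and Gr\"onwall's inequality, $E_i\le Km_k$.
Substituting back gives, on $I_k$,
\begin{equation}\label{eq:drift}
  |\tilde p_i-q_i|^2\le Km_k/\eps_k,\qquad B_i\le Km_k .
\end{equation}

\emph{Step 3: The dissipation bounds the optimality gap.} If
$\int_{I_k}\A_{ij}\ge\underline a$, then
\[
  m_k\ge\frac{\eps_k\,\underline w\,\underline a}{2e}\,
  \min_{I_k}|\tilde p_i-\tilde p_j|^2 .
\]
By~\eqref{eq:drift}, $|q_i-q_j|^2\le Km_k/\eps_k$ for these links, and
then for all pairs by strong connectivity. Since $\bar p$ is a convex
combination of the $\tilde p_j$, on $I_k$ we have
\begin{equation}\label{eq:agree}
  |q_i-\bar p|+|\tilde p_i-\bar p|\le K\sqrt{m_k/\eps_k}.
\end{equation}

Let $y\in X_\delta$, so that $\phi_i(y_i,\tau)=f_i(y_i)$.
By~\eqref{eq:sub} and the definition of $B_i$,
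\begin{multline*}
  \phi_i(x_i(t),t)-f_i(y_i)\le B_i(t)+q_i^\top C_i(x_i(t)-y_i)\\
  +\sigma^\top(y_i-x_i(t))+\sigma^\top(x_i(t)-x_i(\tau)).
\end{multline*}
Sum over $i$, and use \eqref{eq:R2}, \eqref{eq:drift},
\eqref{eq:agree} and $\sum_iC_i(x_i-y_i)=-r$. This gives
\[
  f(x)-f(y)+\frac{\delta^\top r+|r|^2}{N\eps}
  \le K\sqrt{\frac{m_k}{\eps_k}}\,|x-y|+Km_k .
\]
By~\eqref{eq:agree}, the last sum in~\eqref{eq:Q2} is at most $Km_k$.
So, at all times in $I_k$ and for all $y\in X_\delta$,
\begin{multline}\label{eq:key}
  f(x)-f(y)+Q+\frac{|r|^2}{2N\eps}\\
  \le K\sqrt{m_k/\eps_k}\,|x-y|+Km_k .
\end{multline}
Taking $t=t_k$ and the nearest $y\in X^*$ yields
\begin{equation}\label{eq:gap}
  H_k\le K\sqrt{m_k/\eps_k}\,\dist(x(t_k),X^*)+Km_k .
\end{equation}

\emph{Step 4: Proof of (i).} Let $y$ be the point of $X_\delta$ nearest
to $x$. By~\eqref{eq:EB} and Lipschitz continuity, $|x-y|\le K|r|$ and
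$f^*\le f(y)\le f(x)+K|r|$. Then~\eqref{eq:key} and Young's inequality
give
\begin{align*}
  Q+\frac{|r|^2}{2N\eps}
  &\le K\big(1+\sqrt{m_k/\eps_k}\big)|r|+Km_k\\
  &\le\frac{|r|^2}{2N\eps}+K(\eps_k+m_k).
\end{align*}
Thus $\bar Q_k\le K(\eps_k+m_k)$. Now
$\rho_k\eps_k\le2(\eps_k-\eps_{k+1})$ and $\rho_k\to0$.
By~\eqref{eq:Hstep}, there is $k_0$ such that, for $k\ge k_0$,
\[
  H_{k+1}\le H_k-m_k/2+K(\eps_k-\eps_{k+1}).
\]
Moreover, by~\eqref{eq:Q2},
\begin{equation}\label{eq:Hlow}
  H\ge-K|r|+\frac{|r|^2}{2N\eps}\ge|r|-K\eps .
\end{equation}
Fix $K_1$ larger than the constants in the last two displays, and put
$U_k=H_k+K_1\eps_k$. For $k\ge k_0$,
\begin{equation}\label{eq:U}
  0\le U_{k+1}\le U_k-m_k/2 .
\end{equation}
The starting value $U_{k_0}$ is bounded in terms of $V(0)$ and the
schedule, by Lemma~\ref{lem:descent}.

By~\eqref{eq:U}, $m_k\le2U_k$, so~\eqref{eq:Hstep} gives
$H+K_1\eps\le3U_k$ on $I_k$. Since $-K|r|\le f(x)-f^*\le H$, we deduce
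from~\eqref{eq:Hlow} that
\begin{equation}\label{eq:errU}
  \err(x(t))\le KU_k\quad\text{for }t\in I_k .
\end{equation}

The products $\eps_km_k$ are bounded, so $m_k\le K\sqrt{m_k/\eps_k}$.
Since $X$ is bounded, \eqref{eq:gap} gives
$m_k/2\ge c\,\eps_k([H_k]^+)^2$. Fix $k_0\le j<k$, and put
$Y_l=U_l-K_1\eps_j$ for $l\ge j$. This sequence is nonincreasing, and
$Y_l\le H_l$. If $Y_k>0$, then for $j\le l<k$,
\[
  0<Y_{l+1}\le Y_l-c\,\eps_lY_l^2,
  \quad\text{so}\quad\frac1{Y_{l+1}}\ge\frac1{Y_l}+c\,\eps_l .
\]
Whatever the sign of $Y_k$, it follows that
$U_k\le K_1\eps_j+1/(cS_{jk})$. With~\eqref{eq:errU}, this is the
stated bound. Letting $k\to\infty$ and then $j\to\infty$ gives
$\err(x(t))\to0$. By compactness, $\dist(x(t),X^*)\to0$.

\emph{Step 5: Proof of (ii).} With $y$ as in Step~4, quadratic growth
and the boundedness of $r$ give
\[
  \dist(x,X^*)^2\le2|x-y|^2+K(f(y)-f^*)\le K\err(x).
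\]
By~\eqref{eq:gap}, \eqref{eq:errU} and Young's inequality,
$H_k\le U_k/2+Km_k/\eps_k$. Hence
$m_k/2\ge c\,\eps_k(U_k-2K_1\eps_k)$. Put $Y_l=U_l-2K_1\eps_j$. If
$Y_k>0$, then~\eqref{eq:U} gives $0<Y_{l+1}\le(1-c\,\eps_l)Y_l$ for
$j\le l<k$. Therefore $U_k\le2K_1\eps_j+U_{k_0}e^{-cS_{jk}}$,
and~\eqref{eq:errU} gives the claim.

\emph{Step 6: Proof of (iii).} Here
$\rho_k\le\eps_k(1/\eps_{k+1}-1/\eps_k)=o(\eps_k)$. Let
$\Omega=f^*-\min_Xf$ and $\hat H=H+\Omega\ge Q$. By~\eqref{eq:Hdot},
$\hat H\le e^{\rho_k}\hat H_k$ on $I_k$. Then~\eqref{eq:Hstep} gives
\[
  \hat H_{k+1}\le\hat H_k-m_k+2e\rho_k\hat H_k .
\]
Fix $s>0$. If $H_k\ge s$, then~\eqref{eq:gap} and
$H_k\ge s\hat H_k/(s+\Omega)$ imply
\[
  m_k\ge c\min\{\eps_kH_k^2,H_k\}\ge c_s\eps_k\hat H_k ,
\]
with $c_s>0$ independent of $k$. So, for all large $k$,
\begin{align*}
  H_k\ge s&\ \Rightarrow\ \hat H_{k+1}\le(1-c_s\eps_k/2)\hat H_k,\\
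  H_k<s&\ \Rightarrow\ H_{k+1}\le e^{\rho_k}(s+\Omega)-\Omega\le2s .
\end{align*}
Since $\sum_k\eps_k=\infty$, the first case cannot persist forever.
Thus $H_k\le2s$ for all large $k$. As $s$ is arbitrary and
$\rho_k\to0$, we get $\limsup_{t\to\infty}H\le0$.

It follows that $\limsup f(x(t))\le f^*$ and that $Q$ is bounded.
By~\eqref{eq:Q2}, $|r|^2\le2N\eps Q\to0$. Every cluster point of $x(t)$
therefore lies in $X^*$, and compactness finishes the proof.
\hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:rates}}
In (a), $\eps_k$ is of order $k^{-\alpha}$ and
$1/\eps_{k+1}-1/\eps_k\to0$. Apply Theorem~\ref{thm:main} with
$j=\lfloor k/2\rfloor$, for which $S_{jk}$ is of order $k^{1-\alpha}$.

In (b), take $t_k=\ln(k+1)$. Then $\int_{I_k}\A=\A^0$,
$\eps_k=1/(k+1)$ and $t_{k+1}-t_k\ge\eps_k/2$, so
Lemma~\ref{lem:resp}(a) applies. For $j=\lfloor\sqrt k\rfloor$ and
$t\in I_k$, we have $\eps_j=O(e^{-t/2})$ and $S_{jk}=t/2+O(1)$. Apply
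parts (i) and (ii) of the theorem. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:sharp}}
Here $w\equiv\one$ and $\delta=0$. While $x$ is in the interior of $X$,
\begin{equation}\label{eq:lin}
  \dot z_i=-(\Lap z)_i+\frac\kappa\eps(\eps\gamma_i-z_i),\quad
  x=-z-\int_0^t\Lap z .
\end{equation}
Let $\xi$ solve $\dot\xi=(\kappa/\eps)(\eps-\xi)$ with $\xi(0)=0$. We
have $\int_{I_k}\kappa/\eps\ge c$, and $\eps$ is nonincreasing. So
$0\le\xi\le\eps_0$, and $\xi(t_k)\ge(1-e^{-c})\eps_k$ for $k\ge1$. Also
$\xi\le\max\{\xi(t_k),\eps_k\}$ on $I_k$, and
\[
  \xi(t_{k+1})\le\eps_k+e^{-c}\xi(t_k).
\]
Since $\eps_{k+1}/\eps_k\to1$, it follows that $\xi\le K\eps_k$ on
$I_k$.

First let all $\gamma_i$ equal $\gamma=\min\{1,1/(2\eps_0)\}$. Then
$z=-x=\gamma\xi\one$ solves~\eqref{eq:lin}, and $|x_i|\le1/2$ at all
times. Hence
\[
  \err(x(t_k))\ge|\Delta x(t_k)|\ge N\gamma(1-e^{-c})\eps_k .
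\]
This also settles the case $\eps_k\not\to0$.

Next let $\gamma_1=\gamma\in(0,1]$ and $\gamma_i=0$ for $i>1$, so that
$f^*=-\gamma$. The system for $z$ in~\eqref{eq:lin} is linear, with
nonnegative off-diagonal coefficients. By comparison,
$0\le z_i\le\gamma\xi$. So there is $K_2$, independent of $\gamma$ and
$k$, such that $|x_i(t)|\le K_2\gamma S_{0k}$ for $t\le t_k$, as long
as $x$ is interior. Choose $\gamma=\min\{1,1/(2K_2S_{0k})\}$. Then
$|x_i|\le1/2$ on $[0,t_k]$, and
\[
  f(x(t_k))-f^*\ge\gamma/2\ge c'/S_{0k},
\]
where we used $S_{0k}\ge\eps_0$. If $\sum_k\eps_k<\infty$, use this sum
in place of $S_{0k}$ to define $\gamma$. The gap is then at least
$\gamma/2$ at all times. \hfill$\blacksquare$

\end{document}
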